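# The Price of Universality in Denoising over Arbitrary Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown sequence is observed through a known memoryless channel and is to be reconstructed as well as by the best sliding window scheme tuned to it. We determine the least achievable asymptotic excess loss for every channel between standard Borel alphabets, assuming neither invertibility, continuity nor the existence of densities. There are only two cases. If the output distributions form a totally bounded set in variation distance, the excess loss has a single-letter expression and is attained by a two-pass counting scheme. For every other channel it equals the full minimax loss: each denoiser incurs essentially that loss on some sequence that a sliding window reconstructs almost perfectly. This gives a necessary and sufficient condition for universal denoising of individual sequences. We also determine the excess loss for stationary sources, for all weakly continuous channels with compact input alphabet, and find that the two settings can differ as much as possible. For example, every additive noise permits universal denoising of bounded stationary signals, while any singular component in the noise makes learning useless, in the worst case, for individual sequences.

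## I. Introduction

Suppose that a sequence $x_1,x_2,\ldots$ passes through a known memoryless channel and must be reconstructed from the output under a per-symbol loss. A genie who knows the sequence may choose the best sliding window scheme for it. A denoiser is universal if, seeing only the output, it does asymptotically as well as the genie, for every sequence and every window length. With windows of one symbol, this is the compound decision problem of Robbins [15], [9]. Compactness of the family of output distributions has long served there as a sufficient condition (see, e.g., [12]).

Weissman, Ordentlich, Seroussi, Verdú and Weinberger [21] constructed a universal denoiser, the DUDE, for invertible channels with finite alphabets. Dembo and Weissman [3] allowed a general output alphabet, and suggested that general input alphabets could be handled under some restrictions on the channel. Sivaramakrishnan and Weissman [17] took up this question for signals with values in an interval. They assume that the channel is tight and invertible, and has densities that obey two Lipschitz conditions and a smoothness condition. In all three papers, universality for stationary sources is deduced from universality for individual sequences.

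Later work reduced the complexity of the schemes [18], studied convergence rates for finite alphabets [20], [13], and considered uncertainty about the channel [7], [6]. To our knowledge, the following questions have remained open.

- Which channels permit universal denoising? The known conditions exclude, for instance, any noise that leaves a continuous-valued symbol intact with positive probability.
- When universality fails, how much must be lost?
- Are stationary sources easier than individual sequences?

We answer the first two questions for all memoryless channels. Let $W_x$ be the output distribution for input $x$. The least excess loss that can be guaranteed on individual sequences is

$$
\rho=\begin{cases}\omega_+ & \text{if } \{W_x\} \text{ is totally bounded in variation distance},\\ V & \text{otherwise.}\end{cases}
$$

Here $\omega_+$ is the single-letter regret caused by knowing only the distribution of the output, and $V$ is the minimax loss. Under mild conditions $V$ is approached by a fixed symbol-by-symbol rule that learns nothing. The second case includes invertible channels of finite capacity.

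We answer the third question for weakly continuous channels with compact input alphabet. There the excess loss for stationary sources is always given by the single-letter regret. For squared error, and apart from noiseless channels, universality holds for stationary sources exactly when the channel is invertible. It holds for individual sequences exactly when the channel is also continuous in variation.

Several ingredients are borrowed. The two-pass structure with quantized contexts comes from [21], [3], [18], and the approximation of a precompact experiment by a finite one from Le Cam [10]. Guarding against all models consistent with the observed distribution appears in [7] for the loss and in Manski [11] for the regret. The main converse combines the classical theory of weak compactness in $L^1$ [4] with wiretap coding [22] and soft covering [8], [2]. It also uses an insight of Schieler and Cuff [16]: a secret of negligible rate can force maximal distortion on an eavesdropper. What is new in the converse is that any failure of total boundedness gives the sequence a private channel to the genie, which no amount of data lets the denoiser read.

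Section II fixes the setting. Section III constructs the denoiser for totally bounded channels, and Section IV shows that it is optimal. Section V treats all remaining channels and contains the main result, Theorem 4. Section VI concerns stationary sources, Section VII gives examples, and Section VIII concludes. Most proofs are in the appendices.

## II. Problem Setting and Notations

The only standing assumption on the channel is the following.

**C1.** The alphabets $\mathcal X,\mathcal Y$ are standard Borel spaces and $x\mapsto W_x$ is a Markov kernel. Given the input $\mathbf x=(x_1,x_2,\ldots)$, the outputs are independent, with $Y_i\sim W_{x_i}$.

We write $PW$ for the output distribution when the input has distribution $P$, and $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$. The channel is *invertible* if $P\mapsto PW$ is one-to-one. It is *dominated* if all $W_x$ have densities with respect to one finite measure.

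**Definition 1.** The channel is *totally bounded* if, for every $\eta>0$, there are finitely many inputs $x^{(1)},\ldots,x^{(N)}$ such that $\min_l\|W_x-W_{x^{(l)}}\|\le\eta$ for all $x$.

Reconstructions, or actions, lie in a countable set $\mathcal A$. The loss satisfies two conditions.

**L1.** $\Lambda:\mathcal X\times\mathcal A\to[0,1]$ is measurable, and $\inf_a\Lambda(x,a)=0$ for each $x$.

**L2.** For every $\eta>0$ there is a finite $\mathcal A_\eta\subset\mathcal A$ such that each $a\in\mathcal A$ has some $a'\in\mathcal A_\eta$ with $\sup_x|\Lambda(x,a)-\Lambda(x,a')|\le\eta$.

Up to scaling, this covers every continuous distortion measure on compact metric alphabets, since nothing is lost by restricting actions to a countable dense set. Some results use one more condition, and say so when they do.

**W.** $\mathcal X$ is compact metric, $\mathcal Y$ is Polish, $x\mapsto W_x$ is weakly continuous, and each $\Lambda(\cdot,a)$ is continuous.

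A *rule* $g$ maps $\mathcal Y$ measurably to distributions on $\mathcal A$, and $\Lambda(x,g(y))$ denotes the average loss. A *window rule of order $k$* is defined in the same way on $\mathcal Y^{2k+1}$. An $n$-block denoiser maps $\mathcal Y^n$ to $n$ distributions on $\mathcal A$, and its loss is

$$
L_n(x^n,y^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X_i(y^n)\big).
$$

A *denoiser* is a sequence of $n$-block denoisers, one for each $n$. For convex losses, randomization can be removed by averaging.

The benchmark is that of [3], [17]:

$$
D_k(x^n)=\inf_g\frac1n\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big),\qquad
D(\mathbf x)=\lim_{k\to\infty}\limsup_{n\to\infty}D_k(x^n).
$$

We divide by $n$ rather than $n-2k$ so that $D_k$ is nonincreasing in $k$. This does not change $D(\mathbf x)$. Since $D_k$ is a Bayes risk, randomization does not help the genie.

There are two natural measures of the price of universality:

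$$
\rho_{\rm ind}=\inf_{\text{denoisers}}\ \sup_{\mathbf x}\Big[\limsup_n EL_n(x^n,Y^n)-D(\mathbf x)\Big],
$$

$$
\rho_{\rm unif}=\lim_{k\to\infty}\limsup_n\mathcal R_n(k),\qquad
\mathcal R_n(k)=\inf_{\hat X^n}\sup_{x^n}\big[EL_n(x^n,Y^n)-D_k(x^n)\big].
$$

A denoiser is *universal* if $\limsup_nEL_n\le D(\mathbf x)$ for all $\mathbf x$.

It remains to define the quantities in the answer. For $X\sim P$ with channel output $Y$, let

$$
r(P,g)=E\Lambda(X,g(Y)),\qquad U(P)=\inf_g r(P,g),\qquad \Delta(P,g)=r(P,g)-U(P).
$$

For $\delta\ge0$, put

$$
\omega(\delta)=\sup_Q\ \inf_g\ \sup_{P:\ \|PW-Q\|\le\delta}\Delta(P,g),\qquad
\omega_0=\omega(0),\qquad \omega_+=\lim_{\delta\downarrow0}\omega(\delta). \tag{1}
$$

Here $Q$ ranges over distributions on $\mathcal Y$, and an empty supremum is zero. Finally, the minimax loss is

$$
V=\inf_n\ \inf_{\hat X^n}\ \sup_{x^n}EL_n(x^n,Y^n). \tag{2}
$$

## III. Construction of the Denoiser and Preliminaries

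The first two lemmas simplify (1) and (2) in the usual situations.

**Lemma 1.** For every channel,

$$
\sup_PU(P)\le V\le\inf_g\sup_x r(\delta_x,g).
$$

Both inequalities are equalities if W holds or if the channel is dominated. In the dominated case, the supremum may be restricted to finitely supported $P$.

**Lemma 2.** If $\mathcal X$ is compact metric, each $\Lambda(\cdot,a)$ is continuous, and $x\mapsto W_x$ is continuous in variation, then $\omega_+=\omega_0$.

Total boundedness allows the channel to be simulated from a finite quantization of its output.

**Lemma 3.** Let the channel be totally bounded and let $\eta>0$. There are a measurable $q:\mathcal Y\to\{1,\ldots,M\}$ and distributions $\lambda_1,\ldots,\lambda_M$ on $\mathcal Y$ such that

$$
\Big\|W_x-\sum_{j=1}^MW_x(q=j)\,\lambda_j\Big\|\le\eta\quad\text{for all }x. \tag{3}
$$

Fix $k\ge0$ and $\eta\in(0,1)$. Let $Q_1,\ldots,Q_S$ be an $\eta$-net of the convex hull of the $\lambda_j$. By (1), there are rules $g_1,\ldots,g_S$ with

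$$
\Delta(P,g_s)\le\omega(3\eta)+\eta\quad\text{whenever }\|PW-Q_s\|\le3\eta. \tag{4}
$$

These objects do not depend on the data. The context of position $i$ is $C_i=(q(Y_{i+t}))_{0<|t|\le k}$.

> **Algorithm 1.**
>
> *First pass.* Count the number $N(c,j)$ of positions $k<i\le n-k$ with $C_i=c$ and $q(Y_i)=j$. For each context $c$ that occurs, let $Q_{s(c)}$ be a net point nearest to
> $$\hat Q_c=\frac{\sum_jN(c,j)\lambda_j}{\sum_jN(c,j)}.$$
> For other contexts put $s(c)=1$.
>
> *Second pass.* At each position $k<i\le n-k$, output $g_{s(C_i)}(Y_i)$. Act arbitrarily elsewhere.

## IV. Performance Guarantees for Totally Bounded Channels

**Theorem 1.** For a totally bounded channel, all $n>2k$ and all $x^n$, Algorithm 1 satisfies

$$
\Pr\Big\{L_n>D_k(x^n)+\omega(3\eta)+(2k+3)\eta+\frac{2k}n\Big\}
\le2M^{2k}(M+S)\exp\Big(-\frac{2n\eta^4}{(2k+1)^2M^{4k+2}}\Big).
$$

Take $\eta_n=k_n^{-2}$, and let $k_n\to\infty$ so slowly that the right side is summable. The Borel–Cantelli lemma then gives, for every $\mathbf x$,

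$$
\limsup_n\big[L_n-D_{k_n}(x^n)\big]\le\omega_+\quad\text{a.s.}
$$

The matching converse starts from memoryless sources.

**Lemma 4.** For every channel, every denoiser and every $\epsilon>0$, there is a distribution $P$ such that the i.i.d. source with marginal $P$ has

$$
\limsup_nEL_n(X^n,Y^n)\ge U(P)+\omega_0-\epsilon.
$$

**Theorem 2.** Let the channel be totally bounded. For every denoiser and every $\epsilon>0$, there is a sequence $\mathbf x$ with

$$
\limsup_nEL_n(x^n,Y^n)\ge\limsup_nD_0(x^n)+\omega_+-\epsilon.
$$

Theorems 1 and 2 show that $\limsup_n\mathcal R_n(k)=\omega_+$ for every $k\ge0$. For these channels, lengthening the genie's window does not raise the limiting regret.

## V. Arbitrary Channels and the Main Result

The remaining channels behave in the opposite way.

**Theorem 3.** Suppose that the channel is not totally bounded. For every denoiser and every $\epsilon>0$, there is a sequence $\mathbf x$ with

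$$
D(\mathbf x)\le\epsilon\qquad\text{and}\qquad\limsup_nEL_n(x^n,Y^n)\ge V-\epsilon.
$$

The proof divides according to the following property.

**Definition 2.** The channel is *uniformly integrable* if, for every $\eta>0$, there is a finite measure $\nu_\eta$ with $W_x(B)\le\nu_\eta(B)+\eta$ for all $x$ and all measurable $B$.

**Lemma 5.** If the channel is not uniformly integrable, there are $\gamma>0$, inputs $u_1,u_2,\ldots$ and disjoint sets $A_1,A_2,\ldots$ with $W_{u_j}(A_j)\ge\gamma$ for all $j$.

**Lemma 6.** Suppose that the channel is uniformly integrable but not totally bounded. Then it is dominated. Moreover, there are $\gamma>0$, a distribution $W_*$, a function $\Lambda_*$ on $\mathcal A$, and pairs of inputs $(v_j^0,v_j^1)$, $j\ge1$, with these properties.

1. $\|W_{v_j^0}-W_{v_j^1}\|\ge\gamma$ for all $j$.
2. For $b=0,1$, we have $W_{v_j^b}(B)\to W_*(B)$ for every $B$, and $\Lambda(v_j^b,\cdot)\to\Lambda_*$ uniformly.
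3. For every $N$, every $\eta>0$ and every infinite set of indices, there is a random index $J$, taking finitely many values in that set, such that
$$
\Big\|E_J\bigotimes_{i=1}^NW_{v_J^{b_i}}-W_*^{\otimes N}\Big\|\le\eta\quad\text{for all }b\in\{0,1\}^N.
$$

**Lemma 7.** Let $P$ have finite support, let $\epsilon>0$, and put $\ell=\lceil3m^{2/3}\rceil$. For all large $m$ there are codewords $c(\sigma,\tau)\in(\operatorname{supp}P)^m$, indexed by $\sigma\in\{0,1\}^\ell$ and by $\tau$ in a finite set, with the following properties. If $(\sigma,\tau)$ is uniform and $Y^m$ is the output for $c(\sigma,\tau)$, then:

1. $\tau$ can be recovered from $(\sigma,Y^m)$ with error probability at most $\epsilon$;
2. every $m$-block denoiser that sees only $Y^m$ has expected loss at least $U(P)-\epsilon$;
3. each coordinate of $c(\sigma,\tau)$ has a distribution within $\epsilon$ of $P$.

### Intuition behind the proof of Theorem 3

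In the situation of Lemma 5, infinitely many inputs can each identify themselves with probability $\gamma$. Placed sparsely, they tell a sliding window where it is. The genie then looks up the clean symbol.

A channel of finite capacity offers no such markers, since a fixed window cannot distinguish unboundedly many positions. Lemma 6 supplies something weaker. A pair of inputs carries bits to anyone who knows which pair is in use. To anyone else the outputs look independent of the bits, however long the sequence is, provided that the pair is drawn from a large enough collection.

This private channel may occupy only a small fraction of the positions, so it cannot describe the clean sequence. It does not have to. We fill the other positions with codewords at a rate just above the mutual information. They look memoryless even to a denoiser that knows the code, yet $O(m^{2/3})$ further bits make a codeword of length $m$ decodable. The private channel carries those bits.

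### The price of universality

**Theorem 4 (main result).** Under C1, L1 and L2,

$$
\rho_{\rm ind}=\rho_{\rm unif}=\begin{cases}\omega_+ & \text{if the channel is totally bounded},\\ V & \text{otherwise,}\end{cases}
$$

and the infimum defining $\rho_{\rm ind}$ is attained. In particular, when $V>0$, a universal denoiser exists if and only if the channel is totally bounded and $\omega_+=0$.

*Proof.* Since $\mathcal R_n(k)$ is nondecreasing in $k$, there is $k_n\to\infty$ with $\limsup_n\mathcal R_n(k_n)\le\rho_{\rm unif}$. Denoisers that come within $1/n$ of $\mathcal R_n(k_n)$ satisfy

$$
\limsup_nEL_n\le D(\mathbf x)+\rho_{\rm unif}\quad\text{for all }\mathbf x.
$$

Thus $\rho_{\rm ind}\le\rho_{\rm unif}$, and attainment will follow from equality.

For totally bounded channels, Theorem 1 gives $\rho_{\rm unif}\le\omega_+$. Theorem 2 gives $\rho_{\rm ind}\ge\omega_+$, because $D(\mathbf x)\le\limsup_nD_0(x^n)$.

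For any channel, repeating a nearly optimal block denoiser from (2) gives $\rho_{\rm unif}\le V$. If the channel is not totally bounded, Theorem 3 gives $\rho_{\rm ind}\ge V$. ∎

The proof of Theorem 3 uses long windows. Whether universality is possible at all is already decided by windows of three symbols.

**Theorem 5.** Suppose that $U(P)>0$ for some $P$. If the channel is not totally bounded, then $\liminf_n\mathcal R_n(1)>0$. Consequently, a universal denoiser exists if and only if $\mathcal R_n(1)\to0$.

Windows of one symbol do not decide the question. Consider the channel that erases a symbol of $[0,1]$ with probability $1/2$, under squared error. Filling each erasure with the mean of the unerased symbols gives $\mathcal R_n(0)\to0$, although the channel is not totally bounded.

## VI. Universality in the Stochastic Setting

For a stationary source $\mathbf X$, let

$$
\mathbb D(\mathbf X)=\lim_{k\to\infty}\inf_gE\Lambda\big(X_0,g(Y_{-k}^k)\big).
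$$

By martingale convergence, this is the least asymptotic loss of a denoiser that knows the source distribution (cf. [21], [17]). Define

$$
\rho_{\rm st}=\inf_{\text{denoisers}}\ \sup_{\mathbf X\text{ stationary}}\Big[\limsup_nEL_n(X^n,Y^n)-\mathbb D(\mathbf X)\Big].
$$

**Theorem 6.** Under W, $\rho_{\rm st}=\omega_0$, and the infimum is attained.

No densities are required. Combining this with Theorem 4 compares the two settings.

**Corollary 1.** Under W, the prices are as follows.

| $x\mapsto W_x$ | Stationary sources | Individual sequences |
|---|---|---|
| continuous in variation | $\omega_0$ | $\omega_0$ |
| not continuous in variation | $\omega_0$ | $\sup_PU(P)$ |

Invertibility implies $\omega_0=0$. For squared error on an interval, $\omega_0=0$ also implies invertibility.

Thus two of the channel conditions in [17] matter: invertibility, and the Lipschitz condition in variation, which can be weakened to continuity. For squared error and weakly continuous channels with $V>0$, both are necessary for universality on individual sequences.

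## VII. Examples

All the examples satisfy W. We leave the losses unscaled.

*A. Additive noise.* Let $Y=x+Z$ with $x\in[a,b]$, where $Z$ has any distribution. This channel is invertible. Indeed, if $PW=P'W$, the Fourier transform of $P-P'$ is entire and vanishes near the origin. Hence $\rho_{\rm st}=0$.

If $Z$ has a density, the channel is continuous in variation, because translation is continuous in $L^1$. Conversely, continuity makes the law of $Z$ a limit in variation of its convolutions with narrow uniform distributions, so $Z$ has a density. Therefore

$$
\rho_{\rm ind}=0\ \text{ if $Z$ has a density},\qquad \rho_{\rm ind}=V\ \text{ otherwise.}
$$

For instance, take squared error on $[-1,1]$. Let $Z=0$ with probability $\alpha$, and let $Z$ be standard normal otherwise. At $\alpha=0$ the price is zero. For every $\alpha>0$ it is at least $(1-\alpha)V_G$, where $V_G\approx0.45$ is the minimax risk for a normal mean in $[-1,1]$ [1]. The bound follows by revealing which symbols were left intact.

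*B. Multiplicative noise.* Let $Y=xZ$ with $x\in[a,b]$ and $0\le a<b$, under squared error. Let $Z$ be Gaussian or Rayleigh, as in the experiments of [17]. The even moments of $Y$ determine those of the input, so the channel is invertible and $\rho_{\rm st}=0$. It is continuous in variation exactly when $a>0$. Thus $\rho_{\rm ind}=0$ for every $a>0$, while $\rho_{\rm ind}=V>0$ for $a=0$.

*C. Finite capacity does not suffice.* Let $\mathcal X$ be the unit ball of $\ell^2$ with its weak topology, and add independent standard normal noise to each coordinate. This models waveforms of bounded energy in white noise. Let the loss be squared error in the first coordinate. The channel is invertible and has capacity at most $1/2$ nat. Orthonormal inputs have uniformly separated output distributions, so

$$
\rho_{\rm st}=0,\qquad\rho_{\rm ind}=V_G.
$$

The densities $dW_x/dW_0$ have bounded second moments, so this example falls under Lemma 6.

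*D. An unknown, varying noise level.* Let each bit be flipped with its own unknown probability in $[0,p]$, where $0<p\le1/3$, and use Hamming loss. This fits our setting with $\mathcal X=\{0,1\}\times[0,p]$, so the genie knows the flip probabilities too. Clearly $V=p$. We claim that

$$
\rho_{\rm ind}=\rho_{\rm st}=\omega_0=p/2.
$$

A noiseless Bernoulli($p$) source and an all-zero source with flip probability $p$ have the same output distribution. The regrets of any rule on these two sum to at least $p$, so $\omega_0\ge p/2$.

For the upper bound, assume by symmetry that $\pi=\Pr(Y=1)\le1/2$. The probability that the bit is $1$ and $Y=0$ is at most $p\pi/(1-p)\le(1-\pi)/2$. So answering $0$ is optimal on $Y=0$. On $Y=1$, answer $0$ with probability $t=(1-\pi/(2p))_+$. If $\alpha\le p$ is the probability that the bit is $0$ and $Y=1$, the regret is

$$
t(\pi-2\alpha)_++(1-t)(2\alpha-\pi)_+\le\pi\Big(1-\frac\pi{2p}\Big)_+\le\frac p2.
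$$

## VIII. Conclusion and Future Directions

We have found the price of universality on individual sequences for every memoryless channel. Total boundedness decides whether it is the single-letter regret $\omega_+$ or the whole minimax loss. Under weak continuity on a compact alphabet, the second outcome is never forced on stationary sources by a lack of total boundedness.

Three questions remain. Our results identify limits, and Theorem 1 does not aim at the best convergence rate. For channels that are not totally bounded, we do not know the limit of $\mathcal R_n(k)$ for fixed $k$. Finally, without W we do not know $\rho_{\rm st}$, although Lemma 4 bounds it below by $\omega_0$.

## Appendix A. Proofs of Lemmas 1–3

We use the following minimax theorem [5]. Let a function on a product of two convex sets be affine in each argument. If one set is compact and the function is continuous in that argument, then infimum and supremum may be interchanged.

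We also need an approximation fact. For a distribution $P$ on $\mathcal X^{2k+1}$, let $PW$ denote the distribution of $Y_{-k}^k$, and put $r(P,g)=E\Lambda(X_0,g(Y_{-k}^k))$. Under W there is a countable family $\mathcal G_k$ of continuous window rules, each using finitely many actions, with this property: for every $g$, $Q$ and $\epsilon>0$, some $g'\in\mathcal G_k$ satisfies

$$
|r(P,g)-r(P,g')|\le\epsilon\quad\text{for all $P$ with }PW=Q. \tag{5}
$$

To see this, round the actions using L2 and embed $\mathcal Y^{2k+1}$ in the Hilbert cube. Continuous maps from the cube to a finite-dimensional simplex form a separable set in the uniform norm. They approximate every measurable such map in $L^1(Q)$, which gives (5).

Under W, the maps $P\mapsto PW$ and $P\mapsto r(P,g)$, for $g\in\mathcal G_k$, are weakly continuous.

*Proof of Lemma 1.* For an i.i.d. source with marginal $P$, the other outputs are independent of $(X_i,Y_i)$. So every denoiser has expected loss at least $U(P)$, which gives the first inequality. The second is the case $n=1$ of (2).

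Under W, apply the minimax theorem to the compact set of all $P$ and the convex hull of $\mathcal G_0$, and use (5).

Now let $\lambda$ dominate the channel. The rules with actions in $\mathcal A_\eta$ form a weak\* compact convex subset of $L^\infty(\lambda)^{\mathcal A_\eta}$. On it, $r(P,\cdot)$ is continuous for each finitely supported $P$. The minimax theorem and L2 give

$$
\inf_g\sup_xr(\delta_x,g)\le\sup_{P\text{ finitely supported}}U(P)+\eta.
$$

Let $\eta\to0$. ∎

*Proof of Lemma 2.* Define the pseudometric

$$
d(x,x')=\|W_x-W_{x'}\|+\sup_a|\Lambda(x,a)-\Lambda(x',a)|. \tag{6}
$$

It is continuous, by the hypotheses and L2. The functions $x\mapsto W_x(B)$ and $x\mapsto r(\delta_x,g)$ are all $1$-Lipschitz for $d$, hence equicontinuous. So weak convergence $P_s\to P$ implies $\|P_sW-PW\|\to0$ and $\sup_g|\Delta(P_s,g)-\Delta(P,g)|\to0$.

Suppose that $\omega_+>c>\omega_0$. For each $s$ choose $Q_s$ for which the inner value in (1), with $\delta=1/s$, exceeds $c$. Each $Q_s$ is within $1/s$ of the set of output distributions, which is compact in variation. So $Q_s\to Q$ along a subsequence.

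Choose $g$ with $\Delta(P,g)<c$ whenever $PW=Q$. There are $P_s$ with $\|P_sW-Q_s\|\le1/s$ and $\Delta(P_s,g)>c$. A weak limit point $P$ along the subsequence satisfies $PW=Q$ and $\Delta(P,g)\ge c$, a contradiction. ∎

*Proof of Lemma 3.* Take a finite $\eta/3$-net of the $W_x$, and let $\lambda$ be the average of its members. Their densities with respect to $\lambda$ are bounded. Partition $\mathcal Y$ into finitely many cells, on each of which every one of these densities varies by at most $\eta/3$. Let $q$ indicate the cell. Let $\lambda_j$ be $\lambda$ conditioned on cell $j$, chosen arbitrarily if that cell is null.

The map $Q\mapsto\sum_jQ(q=j)\lambda_j$ moves each net member by at most $\eta/3$ and does not increase distances. The triangle inequality gives (3). ∎

## Appendix B. Proof of Theorem 1

Sums over $i$ run from $k+1$ to $n-k$. For each context $c$ define

$$
w_c=\frac1n\sum_i\Pr(C_i=c),\qquad P_c=\frac1{nw_c}\sum_i\Pr(C_i=c)\,\delta_{x_i},
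$$

ignoring contexts with $w_c=0$. We first show that

$$
\sum_cw_cU(P_c)\le D_k(x^n)+2k\eta. \tag{7}
$$

Given a window rule $g$, let $g^c$ be the rule obtained by drawing the symbol at each offset $t\ne0$ independently from $\lambda_{c_t}$. By (3), the expected loss of $g^{C_i}(Y_i)$ is within $2k\eta$ of that of $g(Y_{i-k}^{i+k})$. Since $C_i$ and $Y_i$ are independent,

$$
\frac1n\sum_iE\Lambda\big(x_i,g^{C_i}(Y_i)\big)=\sum_cw_c\,r(P_c,g^c)\ge\sum_cw_cU(P_c).
$$

This proves (7).

Next consider the $M^{2k}(M+S)$ random variables

$$
\frac{N(c,j)}n,\qquad \frac1n\sum_i\mathbf 1\{C_i=c\}\Lambda(x_i,g_s(Y_i)).
$$

Their means are $w_c\,P_cW(q=j)$ and $w_c\,r(P_c,g_s)$. Changing one output changes each by at most $(2k+1)/n$. Put $\theta=\eta^2/M^{2k+1}$. By the bounded differences inequality and a union bound, all are within $\theta$ of their means, except with the probability stated in the theorem. Assume that this event occurs.

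Contexts with $w_c<\eta/M^{2k}$ have total weight at most $\eta$. For any other context, the normalized counts are within $M\theta/w_c\le\eta$, in variation, of $(P_cW(q=j))_j$. By (3) and the choice of the net, $\|P_cW-Q_{s(c)}\|\le3\eta$. So (4) applies, and

$$
L_n\le\frac{2k}n+M^{2k}\theta+\sum_cw_c\,r(P_c,g_{s(c)})
\le\frac{2k}n+\sum_cw_cU(P_c)+\omega(3\eta)+3\eta.
$$

Now use (7). ∎

## Appendix C. Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Choose an output distribution $Q$ for which the inner value in (1), with $\delta=0$, is at least $\omega_0-\epsilon/3$. Round the denoiser's actions to $\mathcal A_{\epsilon/3}$, which changes its loss by at most $\epsilon/3$. With $Y_1,\ldots,Y_n$ i.i.d. with distribution $Q$, define

$$
g_n(y)=\frac1n\sum_{i=1}^nE\,\hat X_i(Y_1^{i-1},y,Y_{i+1}^n).
$$

For every $P$ with $PW=Q$, the rounded denoiser has expected loss $r(P,g_n)$ on the i.i.d. source with marginal $P$.

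Since $L^1(Q)$ is separable, a subsequence of $g_n$ converges weak\* to a rule $g$. For each such $P$,

$$
r(P,g_n)=\sum_a\int g_n(a\mid y)\,E_P[\Lambda(X,a)\mid Y=y]\,Q(dy),
$$

so $r(P,g_n)\to r(P,g)$ along that subsequence. By the choice of $Q$, some such $P$ has $\Delta(P,g)\ge\omega_0-2\epsilon/3$. ∎

We will repeatedly pass from a random sequence to an individual one. Since losses are bounded, Fatou's lemma gives

$$
E\Big[\limsup_nE(L_n\mid\mathbf X)\Big]\ge\limsup_nEL_n. \tag{8}
$$

Hence every event of probability one contains a realization $\mathbf x$ whose upper limiting expected loss is at least the right side.

*Proof of Theorem 2.* By total boundedness and L2, $\mathcal X$ is totally bounded for the pseudometric (6). Let $\bar{\mathcal X}$ be its compact metric completion. Both $W$ and $\Lambda$ extend continuously to $\bar{\mathcal X}$, and L1 and L2 persist.

The natural map $\mathcal X\to\bar{\mathcal X}$ is measurable, because $\mathcal A$ is countable and the $\sigma$-field of $\mathcal Y$ is countably generated. It preserves output distributions and risks. By Lemma 2, the value $\bar\omega_0$ for the completed channel is therefore at least the original $\omega_+$.

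Apply Lemma 4 on $\bar{\mathcal X}$, with $\epsilon/2$. For the resulting i.i.d. source, the strong law applied to nearly optimal rules gives $\limsup_nD_0(X^n)\le U(P)$ almost surely. By (8), some $\bar{\mathbf x}$ satisfies the claimed inequality with $\epsilon/2$.

Choose $x_i\in\mathcal X$ with $\sum_id(x_i,\bar x_i)\le\epsilon/2$. This replacement changes each $EL_n$ by at most $\epsilon/2$, and changes $D_0$ by at most $\epsilon/(2n)$. ∎

## Appendix D. Proofs of Lemmas 5–7

*Proof of Lemma 5.* There is $\gamma>0$ such that every finite measure $\nu$ admits $x$ and $B$ with $W_x(B)>\nu(B)+2\gamma$. Apply this successively to $\nu=(2^j/\gamma)\sum_{i<j}W_{u_i}$. We obtain $u_j$ and $B_j$ with

$$
W_{u_j}(B_j)>2\gamma,\qquad W_{u_i}(B_j)\le\gamma2^{-j}\quad(i<j).
$$

The sets $A_j=B_j\setminus\bigcup_{l>j}B_l$ are disjoint and satisfy $W_{u_j}(A_j)\ge\gamma$. ∎

*Proof of Lemma 6.* We use two classical facts [4]. A uniformly integrable sequence in $L^1$ of a finite measure has a weakly convergent subsequence (Dunford–Pettis). A weak limit of a sequence in a Banach space is a norm limit of finite convex combinations of its terms (Mazur).

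The finite measure

$$
\lambda=\sum_{j\ge1}\frac{2^{-j}\nu_{1/j}}{1+\nu_{1/j}(\mathcal Y)}
$$

dominates the channel, and Definition 2 makes the densities uniformly integrable. Since the channel is not totally bounded, there are $\gamma>0$ and an infinite sequence of inputs whose output distributions are pairwise at least $\gamma$ apart. Pass to a subsequence whose densities converge weakly. By L2 and a diagonal argument, we may assume that the loss functions converge uniformly too. Pairing consecutive terms gives properties 1 and 2.

For $b\in\{0,1\}^N$, let $W_{j,b}=\bigotimes_iW_{v_j^{b_i}}$. These measures converge to $W_*^{\otimes N}$ on finite unions of rectangles. Each factor is the sum of a measure bounded by $\nu_\zeta$ and a measure of mass at most $\zeta$. Thus, for every $\zeta>0$,

$$
W_{j,b}(B)\le\nu_\zeta^{\otimes N}(B)+N\zeta,
$$

and the same bound holds for $W_*^{\otimes N}$. Every measurable set can be approximated in $\nu_\zeta^{\otimes N}$-measure by finite unions of rectangles. So the convergence holds on all measurable sets.

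The densities of $W_{j,b}$ therefore converge weakly in $L^1(\lambda^{\otimes N})$. Apply Mazur's theorem, along the given set of indices, in the direct sum of $2^N$ copies of this space. The resulting convex weights are the distribution of $J$. ∎

*Proof of Lemma 7.* Let $\imath(x;y)=\ln\frac{dW_x}{d(PW)}(y)$. Under the joint distribution, $\imath\le\ln(1/P(X))$ and $\Pr(\imath<-t)\le e^{-t}$. So $\imath$ has finite mean $I$ and finite variance.

Put $a=m^{2/3}$ and let $\tau$ take $M_1=\lceil e^{mI-a}\rceil$ values. Draw all $M_2=2^\ell M_1\ge e^{mI+a}$ codewords independently from $P^{\otimes m}$. We show that each property holds with probability tending to one.

For property 1, decode to the unique codeword with the given $\sigma$ whose total information density exceeds $mI-a/2$. By the inequalities of Chebyshev and Markov, the expected error probability is at most

$$
O(m/a^2)+(M_1-1)e^{-mI+a/2}\longrightarrow0.
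$$

For property 2, fix $t$ and consider the channel $x^m\mapsto(x_t,Y^m)$. For i.i.d. inputs, its information density is

$$
\jmath=\ln\frac1{P(X_t)}+\sum_{s\ne t}\imath(X_s;Y_s).
$$

Let $d_t$ be the variation distance between its output distributions under the code and under the i.i.d. input. The soft covering bound [2] states that, for every $z$,

$$
Ed_t\le\Pr(\jmath>z)+\tfrac12\sqrt{e^z/M_2}.
$$

Indeed, the ratio of the two output distributions is an average of $M_2$ independent copies of $e^\jmath$. The terms with $\jmath\le z$ have integrated variance at most $e^z/M_2$, and the others have expected mass $\Pr(\jmath>z)$.

With $z=mI+a/2$, the bound tends to zero uniformly in $t$. So $m^{-1}\sum_td_t\to0$ in probability. Every estimate of coordinate $t$ from $Y^m$ has expected loss at least $U(P)-d_t$, which gives property 2.

Property 3 follows from Hoeffding's inequality and a union bound over the coordinates and the support of $P$, since $M_2\ge2^\ell$. ∎

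## Appendix E. Proof of Theorem 3

In both cases we choose an integer $T$ and put $n_0=0$, $n_j=T\cdot j!$. *Segment $j$* consists of the positions in $(n_{j-1},n_j]$.

### Case I: the channel is not uniformly integrable

Take $u_j,A_j,\gamma$ from Lemma 5, and $T\ge\max(2,1/\epsilon)$. Let $J_1,J_2,\ldots$ be independent, with $J_s$ uniform on $\{2^s,\ldots,2^{s+1}-1\}$. At position $sT$ put the marker $u_{J_s}$. The other positions hold deterministic data symbols, chosen segment by segment.

*The denoiser.* Suppose that the data before segment $j$ are fixed. Simulate their outputs, the markers and the markers' outputs. This turns the given $n_j$-block denoiser into a randomized block denoiser for the data of segment $j$. By (2), these data can be chosen so that their average expected loss is at least $V-1/j$. Hence

$$
\limsup_nEL_n\ge(1-1/T)V\ge V-\epsilon.
$$

*The genie.* Fix $k$. For block length $n$, the window rule looks for the first offset $t\in[-k,k]$ whose output lies in $A_{J_s}$ for some $s\ge\sqrt n$. It concludes that the center is at position $sT-t$, and plays an action with loss at most $1/n$ for the symbol there. In all other cases it acts arbitrarily.

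Call the event $Y_l\in A_{J_s}$ with $l\ne sT$ a false alarm. Here $Y_l$ is independent of $J_s$ and the sets $A_j$ are disjoint, so its probability is at most $2^{-s}$. The probability of any false alarm with $l\le n$ and $s\ge\sqrt n$ is at most $n2^{1-\sqrt n}$. This is summable in $n$. So for almost every choice of markers, the conditional probability of a false alarm tends to zero.

In the absence of false alarms, a position $i\ge T\sqrt n+k$ is identified unless every marker in its window misses its own set. That has probability at most $(1-\gamma)^{\lfloor k/T\rfloor}$. Therefore

$$
\limsup_nD_k(X^n)\le(1-\gamma)^{\lfloor k/T\rfloor}\quad\text{a.s.}
$$

Thus $D(\mathbf X)=0$ almost surely, and (8) completes this case.

### Case II: the channel is uniformly integrable

Let $\epsilon<1/2$ and take the pairs and $\gamma$ from Lemma 6. The channel is dominated, so Lemma 1 provides a finitely supported $P$ with $U(P)\ge V-\epsilon$.

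The $W_x$ are not all equal. So there are an input $z$, a set $B$ and $\beta>0$ with

$$
W_z(B)=PW(B)+3\beta.
$$

Choose also $z'\in\operatorname{supp}P$ with $W_{z'}(B)\le PW(B)$.

Take a code from Lemma 7 with accuracy $\min(\epsilon,\beta)$. Put $h=\lceil2\gamma^{-2}\ln m\rceil$, and let $m$ be so large that $\ell h+3\le\epsilon m$. Set $T=m+\ell h+3$.

*The sequence.* Each segment is divided into frames of length $T$. Each frame has its own independent uniform message $(\sigma,\tau)$ and has the form

$$
\big(\,z,\ \ \text{flag},\ \ \text{payload},\ \ z,\ \ c(\sigma,\tau)\,\big).
$$

The flag is $z$ in odd segments and $z'$ in even ones. In segment $j$, the payload represents each bit $b$ of $\sigma$ by $h$ copies of $v_{J_j}^b$.

The key $J_j$ is shared by the whole segment. It is drawn according to property 3 of Lemma 6, with $\eta=1/j$ and with $N$ the number of payload positions in the segment. The keys are independent of one another and of the messages.

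*The denoiser.* Consider block length $n_j$. Given all messages, the payload outputs of segment $j$ are independent of the other outputs. Their distribution is within $1/j$ of $W_*^{\otimes N}$. Replacing them by independent draws from $W_*$ thus changes the expected loss by at most $1/j$.

After this replacement, the message and codeword outputs of any frame in segment $j$ are independent of everything else that the denoiser sees. Property 2 of Lemma 7 then applies to each frame. Codewords occupy a fraction $m/T\ge1-\epsilon$ of the segment, and $n_{j-1}/n_j\to0$. Hence

$$
\limsup_nEL_n\ge U(P)-2\epsilon\ge V-3\epsilon. \tag{9}
$$

*The genie.* Condition on the keys. Choose $K$ with $Te^{-2K\beta^2}\le\epsilon$, and let $k=KT$. This order depends on neither $n$ nor the keys.

For $n$ in segment $j$, we describe a window rule that uses the keys $J_{j-1}$ and $J_j$. We bound its error probabilities, over messages and noise, at a position $i$ whose window lies within one of these two segments.

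1. *Find the frame.* For each $t\in\{0,\ldots,T-1\}$, compute the fraction of the outputs $Y_{i+t+lT}$, $0\le l<K$, that lie in $B$. Label $t$ with $1$ if this exceeds $PW(B)+2\beta$, and with $0$ otherwise. These $K$ outputs lie in different frames and are independent. By property 3 of Lemma 7, a codeword output lies in $B$ with probability at most $PW(B)+\beta$. Hoeffding's inequality shows that, except with probability $\epsilon$, all codeword offsets get label $0$, both bounding symbols $z$ get label $1$, and the flag is read correctly. The codeword offsets are then the unique cyclic run of $m$ zeros, since every other run has length at most $\ell h+1<m$. This locates the frame, and the flag selects the key.

2. *Read $\sigma$.* For that key, some set has probabilities differing by at least $\gamma$ under the two payload symbols. Test each group of $h$ outputs against the midpoint. The probability of any error is at most $\ell e^{-h\gamma^2/2}\le\ell/m\le\epsilon$.

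3. *Decode $\tau$.* With the correct $\sigma$, this fails with probability at most $\epsilon$.

4. *Reconstruct.* At a codeword position, play an action with loss at most $\epsilon$ for the decoded symbol. Act arbitrarily elsewhere.

The expected loss at such a codeword position is at most $4\epsilon$. Positions outside codewords have limiting density at most $\epsilon$. Positions before segment $j-1$, and windows that cross a later segment boundary, make up a vanishing fraction. So the rule has expected average loss at most $5\epsilon+o(1)$.

Its average loss conditional on $\mathbf X$ is a function of at most $n$ independent messages. Each message changes it by at most $(T+2k)/n$. The bounded differences inequality and the Borel–Cantelli lemma give

$$
D(\mathbf X)\le\limsup_nD_k(X^n)\le5\epsilon\quad\text{a.s.}
$$

Combine this with (8) and (9), and replace $\epsilon$ by $\epsilon/5$. ∎

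## Appendix F. Proof of Theorem 5

The last assertion follows from the first, together with Theorems 2 and 4. To prove the first, we exhibit random inputs on which every denoiser has expected regret bounded away from zero. Fix $P$ with $U(P)>0$.

*Case I: the channel is not uniformly integrable.* Let $J_1,\ldots,J_n$ be independent and uniform on $\{1,\ldots,n^2\}$. Independently at each position, let $X_i$ be the marker $u_{J_i}$ with probability $1/2$, and a draw from $P$ otherwise. This source is i.i.d., with a marginal $P'$ satisfying $U(P')\ge U(P)/2$. Every denoiser has expected loss at least $U(P')$.

If the left neighbor's output lies in $A_{J_l}$ for some marker position $l<n$, the genie takes the first such $l$ and plays an action with loss at most $1/n$ for $X_{l+1}$. Otherwise it applies a rule $g$ with $r(P',g)\le U(P')+1/n$.

At position $i$, a match with some $l\ne i-1$ has probability at most $1/n$. A match with $l=i-1$ has probability at least $\gamma/2$ and is independent of $(X_i,Y_i)$. So the genie's expected loss is at most $(1-\gamma/2)U(P')+3/n$, and

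$$
\mathcal R_n(1)\ge\gamma U(P)/4-3/n.
$$

*Case II: the channel is uniformly integrable.* By L1 and L2, $\mathcal X$ splits into finitely many measurable cells, on each of which one action has loss at most $U(P)/2$. Since $P$ is a mixture of its conditional distributions on these cells, $U$ is not affine. So it fails to be affine on some segment $P_t=(1-t)P_0+tP_1$.

Adjoin an auxiliary input $*$, with output distribution $W_*$ and loss $\Lambda_*$ from Lemma 6. For small $\theta>0$, the continuous concave function

$$
\phi(t)=U\big(\theta\delta_*+(1-\theta)P_t\big)
$$

is not affine, because it is within $\theta$ of $U(P_t)$. Fix such a $\theta$, and fix $t\in(0,1)$ such that $\phi$ is affine on no neighborhood of $t$.

For a key $j$, form a source as follows. Draw independent Bernoulli($t$) bits $b_0,b_1,\ldots$. Independently at each position, put $X_i=v_j^{b_i}$ with probability $\theta$, and otherwise draw $X_i$ from $P_{b_{i-1}}$.

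Choose $B_j$ with $W_{v_j^1}(B_j)-W_{v_j^0}(B_j)\ge\gamma$, and let $S_i=\mathbf 1\{Y_{i-1}\in B_j\}$. The probabilities $\pi_j^b=\Pr(S_i=1\mid b_{i-1}=b)$ satisfy $\pi_j^1-\pi_j^0\ge\theta\gamma$. Restrict to a subsequence of keys along which both converge.

In the limiting binary experiment, let $t_s$ be the posterior probability of $b=1$ given $S=s$. Then $t_0<t<t_1$ and $Et_S=t$. By the choice of $t$,

$$
\kappa=\phi(t)-E\phi(t_S)>0.
$$

Let $g_s$ be optimal to within $\kappa/2$ for $\theta\delta_*+(1-\theta)P_{t_s}$. The genie uses $g_{S_i}(Y_i)$. Given $b_{i-1}$, the variable $S_i$ is independent of $(X_i,Y_i)$. By property 2 of Lemma 6, the genie's expected loss is at most $\phi(t)-\kappa/2+o(1)$ as $j\to\infty$.

For block length $n$, draw the key using property 3, with $N=n$ and $\eta=1/n$, from the indices of the subsequence that exceed $n$. At positions holding $v_J^0$ or $v_J^1$, first replace the loss by $\Lambda_*$, and then replace the outputs by independent draws from $W_*$. This changes any denoiser's expected loss by $o(1)$.

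Each bit $b_{i-1}$ now affects position $i$ only. So the modified source is i.i.d. with marginal $\theta\delta_*+(1-\theta)P_t$, and the denoiser's loss on it is at least $\phi(t)$. Hence $\liminf_n\mathcal R_n(1)\ge\kappa/2$. ∎

## Appendix G. Proofs of Theorem 6 and Corollary 1

*Proof of Theorem 6.* An i.i.d. source has $\mathbb D(\mathbf X)=U(P)$, so Lemma 4 gives $\rho_{\rm st}\ge\omega_0$. For the upper bound, fix $k$ and $\epsilon>0$. Spaces of distributions carry their weak topologies.

*Step 1: a known output distribution.* We claim that for each distribution $Q$ of the noisy window, there is $g\in\mathcal G_k$ with

$$
r(P,g)\le r(P,f)+\omega_0+2\epsilon \tag{10}
$$

for all window rules $f$ of order $k$ and all $P$ on $\mathcal X^{2k+1}$ with $PW=Q$.

For $g\in\mathcal G_0$, let

$$
\mathcal B_g=\{P'W:\ P'\text{ a distribution on }\mathcal X,\ \Delta(P',g)>\omega_0+\epsilon\}.
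$$

By (5), $U$ is an infimum of continuous functions. The condition on $P'$ therefore defines an open subset of a compact metric space. Its continuous image $\mathcal B_g$ is $\sigma$-compact, and hence Borel. By (1) and (5), every distribution on $\mathcal Y$ lies outside some $\mathcal B_g$.

Let $Q_c$ be the conditional distribution under $Q$ of $Y_0$, given that the other $2k$ outputs equal $c$. Let $g_c$ be the first member of $\mathcal G_0$ with $Q_c\notin\mathcal B_{g_c}$. Then $(c,y_0)\mapsto g_c(y_0)$ is a measurable window rule.

Suppose that $PW=Q$, and let $P_c$ be the conditional distribution of $X_0$ given $c$. Since the channel is memoryless, $P_cW=Q_c$ for almost every $c$. Thus

$$
r(P_c,g_c)\le r\big(P_c,f(c,\cdot)\big)+\omega_0+\epsilon.
$$

Integrating over $c$ and applying (5) proves (10).

*Step 2: finitely many competitors.* Let $\mathcal F$ be a finite set of continuous window rules of order $k$, each using finitely many actions. For $g\in\mathcal G_k$, the set

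$$
\mathcal K_g=\Big\{PW:\ r(P,g)\ge\min_{f\in\mathcal F}r(P,f)+\omega_0+3\epsilon\Big\}
$$

is compact. By Step 1, the complements of these sets cover the compact set $\mathcal Q$ of all noisy window distributions.

Metrize weak convergence by

$$
d_w(Q,Q')=\sum_l2^{-l}\Big|\int\psi_l\,d(Q-Q')\Big|,
$$

with suitable continuous $\psi_l$ taking values in $[0,1]$. By the Lebesgue number lemma, there is $\delta>0$ such that every ball of radius $\delta$ in $\mathcal Q$ avoids some $\mathcal K_g$. Take a finite $\delta/4$-net of $\mathcal Q$ and attach such a rule $g$ to each net point.

The denoiser computes the empirical distribution $\hat Q_n$ of the noisy windows. It then applies the rule attached to the nearest net point.

Let $P_n$ be the empirical distribution of the clean windows. Disjoint noisy windows are independent, so an average of bounded functions of the windows has variance $O((2k+1)/n)$. Hence $d_w(\hat Q_n,P_nW)\le\delta/4$ with probability tending to one, uniformly in $x^n$. On that event the chosen net point is within $3\delta/4$ of $P_nW$, so the chosen rule $g$ has $P_nW\notin\mathcal K_g$.

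The same variance bound applies to the realized losses of the finitely many attached rules. Therefore, uniformly in $x^n$,

$$
EL_n\le\min_{f\in\mathcal F}r(P_n,f)+\omega_0+3\epsilon+o(1).
$$

*Step 3: all competitors.* Enumerate $\bigcup_k\mathcal G_k$. Apply Step 2 to its first $j$ members, regarded as rules of a common order, with $\epsilon=1/j$. Let $j$ grow sufficiently slowly with $n$. Averaging over a stationary source gives, for every $k$ and every $f\in\mathcal G_k$,

$$
\limsup_nEL_n\le E\Lambda\big(X_0,f(Y_{-k}^k)\big)+\omega_0.
$$

By (5), the infimum of the first term on the right is $\mathbb D(\mathbf X)$. ∎

*Proof of Corollary 1.* Continuity in variation on a compact alphabet implies total boundedness. Conversely, let the channel be totally bounded and let $x_j\to x$. Every subsequence of $W_{x_j}$ has a further subsequence that converges in variation, and weak continuity identifies its limit as $W_x$. So under W the two properties are equivalent. The table now follows from Theorems 4 and 6 and Lemmas 1 and 2.

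If the channel is invertible, at most one $P$ corresponds to each $Q$, so $\omega_0=0$.

Finally, suppose that $\omega_0=0$ for squared error on an interval. The argument uses the kernel condition of Torres [19] and the iteration of Raphan and Simoncelli [14]. Let $\mu$ be a finite signed measure with $\mu W=0$. Its total mass is zero. If $\mu\ne0$, its positive and negative parts normalize to distributions $P_+$ and $P_-$ with a common output distribution $Q$.

Let $m_\pm$ be their posterior means. If $\bar g(y)$ is the mean action of a rule $g$, then

$$
\Delta(P_\pm,g)\ge\|\bar g-m_\pm\|_{L^2(Q)}^2.
$$

Since $\omega_0=0$, both regrets can be made arbitrarily small at once, so $m_+=m_-$ almost everywhere. This says that $(x\mu)W=0$.

By induction, $(x^j\mu)W=0$ for every $j$. All moments of $\mu$ therefore vanish, and so $\mu=0$. The channel is invertible. ∎
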